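# Band Spectral Sparsification and the Edge Complexity of Laplacian Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge sparsifiers save edges by ignoring the Laplacian eigenvalues far below the regularization level $\gamma$. Laplacian smoothing is equally insensitive to the eigenvalues far *above* $\gamma$, and we ask how many edges it really needs. Let $S$ be the smoother and $n_\gamma$ the number of eigenvalues above $\gamma$. We prove that, for every graph, the sparsest reweighted subgraph reproducing $S$ within $\varepsilon$ in operator norm has between $n_\gamma$ and $n_\gamma+O(\operatorname{Tr}(S-S^2)/\varepsilon^2)$ edges. The second term is optimal in the worst case, and the first disappears if edges may be contracted. These results follow from *band sparsifiers*, which preserve a graph between two regularization levels and whose size is governed by the difference of the two effective dimensions. We construct them deterministically, and in nearly-linear time at the cost of one logarithmic factor in size.

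## 1. Introduction

Given a graph $G$ with $n$ nodes, $m$ edges and Laplacian $L_G$, *Laplacian smoothing* denoises a signal $y$ by returning $S_Gy$, where $S_G=\gamma(L_G+\gamma I)^{-1}$. When many signals or many values of $\gamma$ must be processed, it pays to replace $G$ by a smaller graph with almost the same smoother. Three families of methods bear on this task.

*Spectral sparsification.* Any spectral sparsifier can be used for smoothing (Sadhanala et al., 2016), and $O(n/\varepsilon^2)$ edges suffice (Batson et al., 2012). This size does not adapt to $\gamma$.

*Ridge sparsification.* Calandriello et al. (2018) allow an additive error $\varepsilon\gamma I$. They keep $O(d_{\rm eff}(\gamma)\log(n)/\varepsilon^2)$ edges, where $d_{\rm eff}(\gamma)=n-\operatorname{Tr}S_G$ is the effective dimension. The stable-rank bound of Cohen et al. (2016) removes the logarithm. However, the saving vanishes when smoothing works well. If $S_G$ retains a fraction $\eta$ of the variance of white noise, then $\operatorname{Tr}S_G^2=\eta n$, and Cauchy–Schwarz gives $d_{\rm eff}(\gamma)\ge(1-\sqrt\eta)n$.

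*Contraction.* Merging nodes discards high frequencies instead of low ones (Loukas, 2019; Bravo-Hermsdorff & Gunderson, 2019). Li & Schild (2018) preserve $L_G^+$ on a prescribed $k$-dimensional subspace using a minor with $O(k\log(k)/\varepsilon^2)$ edges. Their guarantee does not cover signals outside that subspace.

**Contribution.** We show that both ends of the spectrum can be discarded at once, with a guarantee for all signals. The factor $1/\varepsilon^2$ then multiplies only
$$v_\gamma\triangleq\operatorname{Tr}(S_G-S_G^2)\le\min\{d_{\rm eff}(\gamma),\,n-d_{\rm eff}(\gamma)\},$$
a soft count of the eigenvalues *near* $\gamma$. This improves the bound $O(d_{\rm eff}(\gamma)/\varepsilon^2)$ for smoothing to
$$d_{\rm eff}(\gamma)+O(v_\gamma/\varepsilon^2)\ \text{ for subgraphs},\qquad O(v_\gamma/\varepsilon^2)\ \text{ for minors},$$
and we prove matching lower bounds. In the denoising regime above, $v_\gamma\le\sqrt\eta\,n$, so a forest and $O(\sqrt\eta\,n/\varepsilon^2)$ further edges suffice on any graph.

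## 2. Background

We write $\preceq$ for the positive semi-definite (PSD) order, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Running times count arithmetic operations.

### 2.1. Graphs and minors

An edge $e=(i,j)$ of weight $a_e>0$ has the edge vector $b_e=\sqrt{a_e}(\chi_i-\chi_j)$, where $\chi_i$ is the indicator of node $i$. The Laplacian $L_G=\sum_eb_eb_e^\top$ has eigenvalues $\lambda_1\le\dots\le\lambda_n$. We assume that $G$ has no isolated nodes.

A *reweighted minor* $H$ assigns a multiplier $w_e\in[0,\infty]$ to each edge. The edge is *deleted* if $w_e=0$, *contracted* if $w_e=\infty$, and *live* otherwise. We write $|H|$ for the number of live edges. A *reweighted subgraph* is a minor without contractions.

The contracted edges partition the nodes into connected clusters. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on each cluster. For a PSD matrix $\Gamma$, define
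$$L_H\triangleq\Pi\Big(\sum_{e\text{ live}}w_eb_eb_e^\top\Big)\Pi,\qquad R_H(\Gamma)\triangleq(L_H+\Pi\Gamma\Pi)^+ .$$
We use $R_H(\Gamma)$ only when the matrix being inverted is positive definite on the range of $\Pi$. It is then the limit of the ordinary inverses obtained by replacing each infinite multiplier with $W\to\infty$. Identities for finite multipliers therefore extend to minors. We abbreviate $R_H(\gamma I)$ to $R_H(\gamma)$.

### 2.2. Learning on graphs

We consider estimators of the form
$$\widehat f\triangleq\arg\min_f\ (f-y)^\top\Gamma(f-y)+f^\top L_Gf=R_G(\Gamma)\Gamma y$$
and their approximations $\widetilde f\triangleq R_H(\Gamma)\Gamma y$.

**Laplacian smoothing.** Here $\Gamma=\gamma I$, and we set $S_H\triangleq\gamma R_H(\gamma)$. Applying $S_H$ amounts to summing $y$ over clusters, solving one symmetric diagonally dominant (SDD) system with at most $|H|$ edges, and copying the result back to the nodes.

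**Semi-supervised learning.** The regularized harmonic function solution takes $\Gamma$ diagonal, constant on the labeled nodes and zero elsewhere.

## 3. Band Spectral Sparsification

Throughout, $0<\varepsilon\le1/2$, $0<\beta<\infty$ and $0\le\alpha\le\beta$.

### 3.1. $(\varepsilon,\alpha,\beta)$-spectral sparsifiers

A ridge term lifts small eigenvalues to a common floor. To give large eigenvalues a common ceiling, we use the *capped Laplacian*
$$C_H\triangleq\beta I-\beta^2R_H(\beta).$$
It replaces an eigenvalue $\lambda$ by $\beta\lambda/(\lambda+\beta)$, and it stays finite under contraction.

**Definition 1.** An $(\varepsilon,\alpha,\beta)$-*sparsifier* of $G$ is a reweighted minor $H$ with
$$(1-\varepsilon)C_G-\varepsilon\alpha I\preceq C_H\preceq(1+\varepsilon)C_G+\varepsilon\alpha I .$$

As $\beta\to\infty$, this becomes the ridge sparsifier of Calandriello et al. (2018).

**Definition 2.** The *band dimension* of $G$ is
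$$d(\alpha,\beta)\triangleq\sum_{i:\lambda_i>0}\frac{\lambda_i}{\lambda_i+\alpha}\cdot\frac{\beta}{\lambda_i+\beta}.$$

For $\alpha<\beta$, it equals $\frac{\beta}{\beta-\alpha}\big(d_{\rm eff}(\alpha)-d_{\rm eff}(\beta)\big)$. Also, $d(\gamma,\gamma)=v_\gamma$ and $d(\gamma,2\gamma)\le2v_\gamma$.

We measure the error of a minor by
$$X_H\triangleq N^{-1/2}(C_H-C_G)N^{-1/2},\qquad N\triangleq C_G+\alpha I .$$
Every $C_H$ vanishes on $\operatorname{Ker}L_G$, so we invert $N$ on the orthogonal complement of this kernel. Definition 1 says that $\|X_H\|\le\varepsilon$. For a live edge $e$ of $H$, define
$$r_e\triangleq w_eb_e^\top R_H(\beta)b_e\in[0,1),\qquad u_e\triangleq\beta\sqrt{w_e}\,N^{-1/2}R_H(\beta)b_e,$$
and let $\tau_H\triangleq\sum_{e\text{ live}}\|u_e\|^2$. The ridge effective resistance $r_e$ decides whether we try to delete or to contract $e$. The vector $u_e$ describes the resulting error.

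### 3.2. The algorithms

**The greedy construction.** Fix $d\ge d(\alpha,\beta)$, and let $K\triangleq144^2d/\varepsilon^2$ and $g(x)\triangleq2x^2/(1-x^2)$. For a minor $H$ and a clock value $s\ge0$, set $z_s\triangleq3e^{-s}/\varepsilon$ and
$$\Psi(H,s)\triangleq\operatorname{Tr}g(z_sX_H)+\tau_H+2ds-\frac{dK}{|H|+K},$$
with $\Psi=\infty$ when $\|z_sX_H\|\ge1$.

> **Algorithm 1.** Start from $H=G$ and $s=0$. While $|H|>K$:
> 1. Increase $s$ by $K/(64|H|^2)$.
> 2. Among all ways to delete, contract, double or halve one live edge, apply one that minimizes $\Psi(\cdot,s)$.

**Theorem 1.** *Algorithm 1 stops after at most $\varepsilon^2m^2/d$ polynomial-time iterations. It returns an $(\varepsilon,\alpha,\beta)$-sparsifier with*
$$|H|\le144^2d/\varepsilon^2\qquad\text{and}\qquad\|X_H\|_F^2\le\varepsilon^2d .$$

**The batched construction.** For speed, we update many weakly interacting edges together. The interaction of two live edges is $T_{ej}\triangleq\sqrt{w_ew_j}\,b_e^\top R_H(\beta)b_j$. Let $H^+$ be the graph on the clusters of $H$ and one additional root. It contains the live edges, with weights $w_ea_e$, and an edge from each cluster to the root, with weight $\beta$ times the cluster size. Below, $c_0$ is a large absolute constant, $c_1,c_2$ are small ones, and $\rho\triangleq c_1/\log^3m$.

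> **Algorithm 2.** Start from $H=G$. While $k=|H|$ exceeds $c_0d\log(m)/\varepsilon^2$, set $\nu=160d/k$ and perform one round:
> 1. Label each live edge *low* or *high*, so that low edges have $r_e\le2/3$ and high edges have $r_e\ge1/3$.
> 2. Put each live edge in $Z_0$ independently with probability $\rho$. Let $o_e=\sum_{j\in Z_0\setminus\{e\}}|T_{ej}|$.
> 3. Select $Z\subseteq Z_0$ whose edges satisfy $\|u_e\|^2\le\nu$ and $o_e\le1/6$. It must contain every $e\in Z_0$ with $\|u_e\|^2\le\nu/2$ and $o_e\le c_2/\log m$.
> 4. Draw a spanning tree $F$ of $H^+$ with probability proportional to the product of its weights. Flip a fair coin for each $e\in Z$.
> 5. Delete a low $e\in Z$ if its coin shows heads and $e\notin F$, and otherwise double it. Contract a high $e\in Z$ if its coin shows heads and $e\in F$, and otherwise halve it.

**Theorem 2.** *Let $d\ge\max\{1,d(\alpha,\beta)\}$, and let $\beta$ and the edge weights lie in $[m^{-O(1)},m^{O(1)}]$. With probability at least $2/3$, Algorithm 2 returns an $(\varepsilon,\alpha,\beta)$-sparsifier with $O(d\log(m)/\varepsilon^2)$ live edges in time $m\operatorname{polylog}(m)$.*

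The proofs are in Appendices B and C.

**Discussion.** Several ingredients come from earlier work. Unbiased deletion and contraction of single edges is due to Li & Schild (2018), and also appears in Bravo-Hermsdorff & Gunderson (2019). Algorithm 2 follows the batching scheme of Li & Schild and of Forster et al. (2021). Random forests give unbiased estimates of $S_Gy$ in Pilavci et al. (2021). The function $g$ is the sum of the two barriers of Batson et al. (2012), minus a constant. Vaughn (2026) also removes edges under a potential, for ordinary sparsification.

What is new is the two-sided notion and its size bound. No low-dimensional subspace is fixed in advance: the vectors $u_e$ may span the whole range of $L_G$, and they change after every update. Our analysis uses only their total squared length $\tau_H$. This is a concave function of $C_H$, so unbiased updates cannot increase it on average. Since $g(0)=g'(0)=0$, the barrier does not introduce a dependence on $n$ either.

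Unlike the algorithm of Calandriello et al. (2018), ours are centralized. We have not optimized constants or run experiments.

## 4. Downstream Guarantees

All proofs for this section are in Appendix A.

### 4.1. Bounds for regularized learning

One band sparsifier serves all regularizers in its band.

**Theorem 3.** *Let $H$ be an $(\varepsilon,\alpha,\beta)$-sparsifier. For every $\Gamma$ with $\alpha I\preceq\Gamma\preceq\frac\beta2I$ and $L_G+\Gamma\succ0$, and every $y$,*
$$\|\widetilde f-\widehat f\|^2\le8\varepsilon^2\Big(\frac1{\lambda_{\min}(L_G+\Gamma)}+\frac2\beta\Big)\,y^\top\Gamma y .$$
*In particular, $\|S_H-S_G\|\le4\varepsilon$ for every positive $\gamma\in[\alpha,\beta/2]$. If $H$ comes from Algorithm 1 and $y=f^\star+\xi$ with $\xi\sim\mathcal N(0,\sigma^2I)$, then for each such $\gamma$,*
$$\mathbb E\|S_Hy-S_Gy\|^2\le\frac{4\varepsilon^2}{\gamma}f^{\star\top}(L_G+\alpha I)f^\star+8\varepsilon^2\sigma^2d .$$

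The same minor can therefore be used to tune $\gamma$ over a whole interval. With $\alpha=0$, it also serves semi-supervised learning on a connected graph for every nonempty set of labeled nodes.

### 4.2. The edge complexity of Laplacian smoothing

Let $\operatorname{opt}_\varepsilon(G,\gamma)$ be the least number of edges of a reweighted subgraph $H$ with $\|S_H-S_G\|\le\varepsilon$. Let $n_\gamma\triangleq\#\{i:\lambda_i>\gamma\}$.

**Theorem 4.** *For every graph, every $\gamma>0$ and every $\varepsilon<1/2$,*
$$n_\gamma\le\operatorname{opt}_\varepsilon(G,\gamma)\le n_\gamma+O(v_\gamma/\varepsilon^2),\qquad|n_\gamma-d_{\rm eff}(\gamma)|\le2v_\gamma .$$
*The upper bound is achieved by a forest with at most $n_\gamma$ edges together with $O(v_\gamma/\varepsilon^2)$ other edges. A minor with $O(v_\gamma/\varepsilon^2)$ live edges achieves the same accuracy.*

Thus $\operatorname{opt}_\varepsilon=(1+o(1))\,d_{\rm eff}(\gamma)$ whenever $v_\gamma=o(\varepsilon^2d_{\rm eff}(\gamma))$. Moreover, $\int_0^\infty v_\gamma\,\mathrm d\gamma/\gamma=\operatorname{rank}L_G$, so every graph satisfies
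$$\int_0^\infty\big(\operatorname{opt}_\varepsilon(G,\gamma)-n_\gamma\big)\frac{\mathrm d\gamma}{\gamma}=O(n/\varepsilon^2).$$
The classical sparsification budget is thus enough to pay for the excess at all scales combined.

### 4.3. Lower bound

One might hope to replace $v_\gamma$ by the number of eigenvalues within a large factor of $\gamma$. The next result rules this out and shows that the second term of Theorem 4 is sharp.

**Theorem 5.** *Let $1\le h\le q$ be integers, and let $\varepsilon\le1/8$, $\gamma>0$ and $\Lambda\ge2$. There is a forest $G$ with $n_\gamma=q$, with $h\le v_\gamma\le2h$, and with exactly one eigenvalue in $[\gamma/\Lambda,\Lambda\gamma]$, such that*
$$\operatorname{opt}_\varepsilon(G,\gamma)\ge n_\gamma+\frac{v_\gamma}{64\varepsilon^2}.$$
*Every minor $H$ of $G$ with $\|S_H-S_G\|\le\varepsilon$ has at least $v_\gamma/(64\varepsilon^2)$ live edges.*

By Theorem 3 with $(\alpha,\beta)=(\gamma,2\gamma)$, the size in Theorem 1 is also optimal up to a constant in the worst case.

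## A. Proofs for Section 4

**Proof of Theorem 3.**

**Step 1 (changing the regularizer).** Let $D=I-\Gamma/\beta\succeq I/2$ and $\Gamma'=\Gamma D^{-1}\succeq\Gamma$. For an ordinary Laplacian $L$ with capped version $C$,
$$(I-C/\beta)(L+\Gamma)=(C+\Gamma')D,\qquad I-C/\beta=D^{-1}-(C+\Gamma')/\beta .$$
Combining these identities and passing to the limit for minors gives
$$R_H(\Gamma)+D^{-1}/\beta=D^{-1}(C_H+\Gamma')^{-1}D^{-1}.\tag{1}$$
The inverses exist because $\Gamma'\succeq\alpha I$, so Definition 1 places $C_H+\Gamma'$ within a factor $1\pm\varepsilon$ of $C_G+\Gamma'\succ0$. The inverses of these two matrices are then within a factor $1\pm2\varepsilon$. With $P=R_G(\Gamma)+2I/\beta$, Eq. 1 yields
$$-2\varepsilon P\preceq R_H(\Gamma)-R_G(\Gamma)\preceq2\varepsilon P .$$
Hence $\|\widetilde f-\widehat f\|^2\le4\varepsilon^2\|P\|\,y^\top\Gamma P\Gamma y$. Both $\Gamma R_G(\Gamma)\Gamma$ and $2\Gamma^2/\beta$ are at most $\Gamma$, which proves the first claim. Taking $\Gamma=\gamma I$ gives the second.

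**Step 2 (noise).** Let $\kappa=1-\gamma/\beta\ge1/2$ and $\gamma'=\gamma/\kappa$. By Eq. 1,
$$S_G-S_H=\frac{\gamma'}{\kappa}\Big[(C_H+\gamma'I)^{-1}N^{1/2}\Big]X_H\Big[N^{1/2}(C_G+\gamma'I)^{-1}\Big].$$
Since $N\preceq C_G+\gamma'I\preceq2(C_H+\gamma'I)$, the two brackets have squared norms at most $2/\gamma'$ and $1/\gamma'$. Therefore $\|S_G-S_H\|_F^2\le8\|X_H\|_F^2\le8\varepsilon^2d$.

As $N$ commutes with $C_G$, the right bracket maps $f^\star$ to a vector of squared norm at most $f^{\star\top}Nf^\star/\gamma'^2$. Thus $\|(S_G-S_H)f^\star\|^2\le4\varepsilon^2f^{\star\top}Nf^\star/\gamma$. Adding the signal and noise terms and using $N\preceq L_G+\alpha I$ finishes the proof. ∎

**Proof of Theorem 4.** The matrix $S_G$ has exactly $n_\gamma$ eigenvalues below $1/2$. If a subgraph $H$ has error at most $\varepsilon$, Weyl's inequality gives $S_H$ at least $n_\gamma$ eigenvalues below $1$. So $|H|\ge\operatorname{rank}L_H\ge n_\gamma$.

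For the upper bound, Theorem 1 gives an $(\varepsilon/5,\gamma,2\gamma)$-sparsifier $H$ with $O(v_\gamma/\varepsilon^2)$ live edges. By Theorem 3, $\|S_H-S_G\|\le4\varepsilon/5$. A spanning forest of the contracted edges has $\dim\operatorname{Ker}S_H$ edges, and this is at most $n_\gamma$ by Weyl's inequality. Give this forest the multiplier $W$ and delete the other contracted edges. The smoother of the resulting subgraph tends to $S_H$ as $W\to\infty$, so a finite $W$ suffices.

Finally, with $x_i=\lambda_i/(\lambda_i+\gamma)$,
$$|n_\gamma-d_{\rm eff}(\gamma)|\le\sum_i\min\{x_i,1-x_i\}\le2\sum_ix_i(1-x_i)=2v_\gamma .\qquad∎$$

**Proof of Theorem 5.** By scaling, take $\gamma=1$. Form a *broom*: a path on $h$ nodes with weights $W$, and $p$ leaves attached to one end with weights $h/p$. Add $q-h$ disjoint edges of weight $W$.

As $W\to\infty$, exactly $q-1$ eigenvalues diverge. The other nonzero eigenvalues tend to $h/p$, with multiplicity $p-1$, and to $1+h/p$. Let $x$ be the indicator of the path divided by $\sqrt h$. In the limit, $x$ is the sum of an eigenvector for $1+h/p$ and a kernel vector of norm $\sqrt{h/(h+p)}$. Letting also $p\to\infty$ gives $v_\gamma\to h+1/4$ and $\|S_Gx-x/2\|\to0$. So for large $p$, and then large $W$, the stated spectral properties hold and $\|S_Gx-x/2\|\le\varepsilon$.

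Let $H$ be a minor with error at most $\varepsilon$, in which $j$ leaf edges are not deleted. The vector $S_Hx-x/2$ has norm at most $2\varepsilon$. The symmetric matrix $S_H$ fixes the indicator of the broom and the indicator of each detached leaf. Hence this vector sums to $\sqrt h/2$ over the broom and vanishes on the detached leaves. Cauchy–Schwarz gives $h/4\le4\varepsilon^2(h+j)$, so
$$j-h\ge\frac{h}{16\varepsilon^2}-2h\ge\frac h{32\varepsilon^2}\ge\frac{v_\gamma}{64\varepsilon^2}.$$
By Weyl's inequality on the broom, at most $h$ of its edges are contracted. Thus $|H|\ge j-h$. A subgraph must also keep each of the $q-h$ disjoint edges, by the lower bound of Theorem 4 applied to that edge. It therefore has at least $q+j-h$ edges. ∎

## B. Proof of Theorem 1

### B.1. Unbiased moves

Write $R=R_H(\beta)$ and $M_H=\sum_{e\text{ live}}u_eu_e^\top$. Since $\beta^2RL_HR=\beta^2(R-\beta R^2)=C_H-C_H^2/\beta$,
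$$M_H=N^{-1/2}(C_H-C_H^2/\beta)N^{-1/2}\preceq(1+\|X_H\|)I .\tag{2}$$
Taking the trace at $H=G$,
$$\tau_G=\sum_{\lambda_i>0}\frac{\beta}{\lambda_i+\beta}\cdot\frac{\lambda_i}{(1+\alpha/\beta)\lambda_i+\alpha}\le d .\tag{3}$$

By Sherman–Morrison, multiplying $w_e$ by $1+\theta$ changes $X_H$ by $t\,u_eu_e^\top$, where $t=1/(\theta^{-1}+r_e)$. We use two random moves on a live edge. The high move requires $r_e>0$.

| Move | Outcome | Probability | $t$ |
|---|---|---|---|
| low | delete | $(1-r_e)/2$ | $-1/(1-r_e)$ |
| low | double | $(1+r_e)/2$ | $1/(1+r_e)$ |
| high | contract | $r_e/2$ | $1/r_e$ |
| high | halve | $1-r_e/2$ | $-1/(2-r_e)$ |

**Lemma 1.** *Let $H'$ be the result of either move. Then $\mathbb Et=0$ and $\mathbb E\tau_{H'}\le\tau_H$. Moreover, $\mathbb Et^2=1/(1-r_e^2)$ for the low move and $\mathbb Et^2=1/(r_e(2-r_e))$ for the high move.*

*Proof.* The moments follow from the table. They give $\mathbb EC_{H'}=C_H$, and hence $\mathbb EC_{H'}^2\succeq C_H^2$. Now take the trace of the identity in Eq. 2. ∎

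### B.2. The potential does not increase

Initially $\Psi\le d$ by Eq. 3. Whenever $\Psi\le d$,
$$\operatorname{Tr}g(z_sX_H)+\tau_H+2ds\le2d .\tag{4}$$
All three terms are nonnegative. Thus $s\le1$, $z_s\ge1/\varepsilon$ and $\|X_H\|\le\varepsilon$, and Eq. 2 gives $M_H\preceq2I$.

Assume that $\Psi\le d$ and $k=|H|>K$, and let $\delta=K/(64k^2)=324d/(\varepsilon^2k^2)$. We show that advancing the clock and making a suitable random move does not increase $\Psi$ in expectation. The greedy choice does at least as well.

**Step 1 (advancing the clock).** Put $z=z_{s+\delta}$, $Y=zX_H$ and $Q=\operatorname{Tr}\big(Yg'(Y)\big)\ge0$. Convexity of $g$ gives $g(e^\delta x)\ge g(x)+\delta xg'(x)$. Therefore
$$\operatorname{Tr}g(Y)\le\operatorname{Tr}g(z_sX_H)-\delta Q .\tag{5}$$

**Step 2 (choosing an edge).** Let $A_\pm=(I\mp Y)^{-1}$, and define
$$p_e=u_e^\top(A_++A_-)u_e,\qquad q_e=u_e^\top(A_+^2+A_-^2)u_e .$$
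For $|x|<1$, we have $xg'(x)=4x^2/(1-x^2)^2$ and
$$\frac1{1-x}+\frac1{1+x}=2+g(x),\qquad\frac1{(1-x)^2}+\frac1{(1+x)^2}\le2+\tfrac32xg'(x).$$
Together with $M_H\preceq2I$ and Eqs. 4 and 5, these give
$$\sum_ep_e\le2\tau_H+2\operatorname{Tr}g(Y)\le4d,\qquad\sum_eq_e\le4d+3Q .$$
So some live edge satisfies $p_e/(4d)+q_e/(4d+3Q)\le2/k$. For this edge,
$$p_e\le8d/k,\qquad p_eq_e\le4d(4d+3Q)/k^2 .$$

**Step 3 (moving the edge).** Apply the low move if $r_e\le1/2$, and the high move otherwise. Then $|t|\le2$ and $\mathbb Et^2\le4/3$, and $k$ drops by one with probability at least $1/4$. Also $z|t|p_e\le48d/(\varepsilon K)\le1/2$. Hence $Y'=Y+zt\,u_eu_e^\top$ has norm below $1$, and Sherman–Morrison gives
$$\operatorname{Tr}g(Y')-\operatorname{Tr}g(Y)=\sum_\pm\frac{\pm zt\,u_e^\top A_\pm^2u_e}{1\mp zt\,u_e^\top A_\pm u_e}\le zt\,u_e^\top(A_+^2-A_-^2)u_e+2z^2t^2p_eq_e .$$
The linear term has mean zero. Since $z\le3/\varepsilon$,
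$$\mathbb E\operatorname{Tr}g(Y')-\operatorname{Tr}g(Y)\le\frac{27}{\varepsilon^2}\cdot\frac{4d(4d+3Q)}{k^2}\le\delta(2d+Q).\tag{6}$$

**Step 4 (adding the terms).** By Eqs. 5 and 6, the barrier grows by at most $2d\delta$ in expectation. The term $\tau_H$ does not grow in expectation, and the clock term grows by $2d\delta$. The last term of $\Psi$ falls in expectation by at least
$$\frac14\cdot\frac{dK}{(k+K)(k+K-1)}\ge\frac{dK}{16k^2}=4d\delta .$$
Therefore $\Psi\le d$ throughout, and Eq. 4 holds at termination. It gives $\|X_H\|\le\varepsilon$ and, since $g(x)\ge2x^2$, also $\|X_H\|_F^2\le\varepsilon^2d$. Each iteration advances the clock by at least $324d/(\varepsilon^2m^2)$ and $s\le1$, which bounds the number of iterations. ∎

## C. Proof of Theorem 2

We use the following two results.

**Proposition 1** (Schild et al., 2018, Thm. 1.5). *For a weighted graph on $n$ nodes with Laplacian $L$ and edge vectors $b_e$, the matrix with entries $|b_e^\top L^+b_j|$ has norm $O(\log^2n)$.*

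**Proposition 2** (Tropp, 2011, Thm. 1.2). *Let $(Y_i)$ be a martingale of symmetric $n\times n$ matrices with $Y_0=0$, increments of norm at most $B$, and predictable quadratic variation $(\Sigma_i)$. Then, for $x,v>0$,*
$$\mathbb P\big(\exists i:\ \|Y_i\|\ge x,\ \|\Sigma_i\|\le v\big)\le2n\exp\Big(-\frac{x^2/2}{v+Bx/3}\Big).$$

In this appendix, $K=c_0d\log(m)/\varepsilon^2$ and $\nu_*=160d/K$. We first assume that every line of Algorithm 2 is carried out as specified. For the analysis, we stop at the beginning of the first round in which $k\le K$, $\|X_H\|>\varepsilon$ or $\tau_H>20d$.

**Step 1 (a round is a sequence of unbiased moves).** Reveal the outcomes of the edges of $Z$ one at a time, without revealing $F$. By Kirchhoff's theorem, $\mathbb P(e\in F)=r_e$, so the first outcome has the probabilities in the table of Appendix B.

Deletion conditions $F$ on $e\notin F$, and contraction conditions it on $e\in F$. Doubling is twice as likely when $e\in F$ as when $e\notin F$, and halving is half as likely. In all four cases, Bayes' rule shows that the conditional law of the live edges of $F$ is the spanning tree law of the updated minor.

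By induction, every outcome is a low or high move for the current minor. By Lemma 1, $X_H$ is a martingale and $\tau_H$ is a nonnegative supermartingale. By Eq. 3 and the maximal inequality, $\tau_H$ ever exceeds $20d$ with probability at most $1/20$.

**Step 2 (stability within a round).** Let $r_e$, $u_e$ and $T$ denote values at the start of the round. Let $O$ be the $Z\times Z$ matrix with off-diagonal entries $|T_{ej}|$ and zero diagonal. Its row sums are at most $1/6$. So $J=\sum_{i\ge0}(3O)^i$ is symmetric with row sums at most $2$.

Suppose that the edges in $A\subseteq Z$ have been multiplied by factors $1+\theta_j$, and let $U=(\operatorname{diag}(\theta_j^{-1})+T_{AA})^{-1}$. The labels ensure that $|\theta_j^{-1}+r_j|\ge1/3$. A Neumann series then gives $|U_{ij}|\le3J_{ij}$. By the Woodbury identity, the next edge $e$ has current values
$$r'_e=r_e-\sum_{i,j\in A}T_{ei}U_{ij}T_{je},\qquad u'_e=u_e-\sum_{i,j\in A}T_{ei}U_{ij}u_j .$$

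The first formula gives $|r'_e-r_e|\le3(OJO)_{ee}\le1/6$. So the move on $e$ has $|t|\le6$ and $\mathbb Et^2\le4$, and it deletes or contracts $e$ with probability at least $1/12$.

The second formula writes $u'_e$ as a combination of the vectors $u_j$, with coefficients bounded in absolute value by $(I+3OJ)_{ej}=J_{ej}$. The triangle inequality and Cauchy–Schwarz give
$$\|u'_e\|^2\le4\nu,\qquad u'_eu_e'^\top\preceq2\sum_{j\in Z}J_{ej}u_ju_j^\top .$$
Thus the increments of $X_H$ have norm at most $24\nu_*$. The round adds at most $64\nu\sum_{j\in Z}u_ju_j^\top$ to its predictable quadratic variation.

**Step 3 (progress).** Proposition 1, applied to $H^+$, gives $\sum_{e,j}|T_{ej}|=O(k\log^2m)$. Also $\tau_H\le20d$. By Markov's inequality, at least $k/2$ live edges have both $\sum_j|T_{ej}|=O(\log^2m)$ and $\|u_e\|^2\le\nu/2$.

For such an edge, $\mathbb E[o_e\mid e\in Z_0]=O(\rho\log^2m)$. If $c_1$ is small enough relative to $c_2$, the edge enters $Z$ with probability at least $\rho/2$. So the number $k'$ of live edges after the round satisfies
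$$\mathbb E[k-k']\ge\rho k/48 .$$
With probability at least $19/20$, the process therefore stops within $O(\log^4m)$ rounds.

Moreover, $\frac1{k'+K}-\frac1{k+K}\ge\frac{k-k'}{4k^2}$. Summing over rounds gives $\mathbb E\sum_{\rm rounds}\rho/k\le192/K$. So with probability at least $19/20$,
$$\sum_{\rm rounds}2\rho\nu\le c\,\nu_*,\qquad c=7680 .\tag{7}$$

**Step 4 (concentration).** By Step 2, the predictable quadratic variation of $X_H$ is at most $64V$, where
$$V=\sum_{\rm rounds}\nu\sum_{j\in Z_0:\ \|u_j\|^2\le\nu}u_ju_j^\top .$$
Reveal membership in $Z_0$ one edge at a time, and let $\overline V$ be the sum of the conditional means of these terms. By Eq. 2, $\overline V\preceq\sum_{\rm rounds}2\rho\nu I$. The martingale $V-\overline V$ has increments of norm at most $\nu_*^2$ and predictable quadratic variation at most $\nu_*^2\overline V$.

By Proposition 2, the probability that Eq. 7 holds and $\|V\|>2c\nu_*$ is at most $2n\exp(-\Omega(1/\nu_*))$. A second application, to $X_H$, bounds the probability that $\|V\|\le2c\nu_*$ and $\|X_H\|>\varepsilon$ by $2n\exp(-\Omega(\varepsilon^2/\nu_*))$. Since $\varepsilon^2/\nu_*=c_0\log(m)/160$ and $n\le2m$, both probabilities are below $1/20$ for large $c_0$.

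The five failure events have total probability at most $1/4$. Outside them, the process stops within $O(\log^4m)$ rounds with $k\le K$ and $\|X_H\|\le\varepsilon$.

**Step 5 (implementation).** Write $R=R_H(\beta)$ and $x_e=\sqrt{w_e}Rb_e$. Let $B_A$ be the matrix with rows $\sqrt{w_j}b_j^\top$ for $j\in A$. Then
$$r_e=\|B_{\rm live}x_e\|^2+\beta\|x_e\|^2,\qquad\|u_e\|^2=\beta^2x_e^\top N^{-1}x_e,\qquad\sum_{j\in A}|T_{ej}|=\|B_Ax_e\|_1 .$$
With $\alpha'=\alpha\beta/(\alpha+\beta)$, we have on the range of $L_G$
$$N^{-1}=\frac{I+(\beta-\alpha')(L_G+\alpha'I)^{-1}}{\alpha+\beta}.$$
Also $x_e^\top(L_G+\alpha'I)^{-1}x_e=\sum_j(b_j^\top y_e)^2+\alpha'\|y_e\|^2$, where $y_e=(L_G+\alpha'I)^{-1}x_e$.

So $r_e$ and $\|u_e\|^2$ are squared norms of fixed linear images of the 2-sparse vector $\sqrt{w_e}b_e$. Random projections estimate all of them within a factor $1.1$, with high probability, using $O(\log m)$ SDD solves (Spielman & Srivastava, 2011). For a fixed $A$, medians of Cauchy projections do the same for all the norms $\|B_Ax_e\|_1$ (Indyk, 2006).

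Number the edges in binary. For each bit position, take $A$ to be the edges of $Z_0$ that differ from $e$ in that bit. Only $2\lceil\log_2m\rceil$ different sets occur. The sum of $\|B_Ax_e\|_1$ over the bit positions lies between $o_e$ and $\lceil\log_2m\rceil o_e$. Thresholding these estimates implements lines 1 and 3.

Over $O(\log^4m)$ rounds, live multipliers stay within $2^{\pm\operatorname{polylog}(m)}$, and all thresholds are at least $m^{-O(1)}$. It therefore suffices to solve each system to accuracy $2^{-\operatorname{polylog}(m)}$, which takes $m\operatorname{polylog}(m)$ time (Koutis et al., 2011). Each tree can be sampled within total variation distance $m^{-O(1)}$ in $O(m\log^2m)$ time (Anari et al., 2021, Thm. 2).

The implementation can thus be coupled to agree, with probability at least $19/20$, with a run that meets the specification exactly. The total failure probability is at most $1/4+1/20<1/3$. ∎
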